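# Oracle inference for truncated fusion learning without exact cluster recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated fusion learning (TRUE) is a penalized likelihood method for supervised clustering. The main theorem of Li, Li, Zhang and Zheng gives a local minimizer of the TRUE objective with the oracle normal limit when the smallest cluster size satisfies $N_{\min}\gg(p+q)n^{2/3}$. That minimizer is defined through the unknown partition. For regression with smooth log-concave errors and fixed dimensions, we compute a local minimizer with the same limit from the data alone, in polynomial time. We need only $N_{\min}\gg n^{1/2}\log n$ and an overlap between clusters that vanishes at any rate. For proportional cluster sizes, and for heterogeneous intercepts, the overlap condition is necessary for every estimator. For general likelihoods and growing dimensions, we lower the cluster size in the existence theorem to $(p+q)n^{1/2}$, where the exponent is optimal.

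**Key words:** Fusion learning, Supervised clustering, Truncated $L_1$ penalty, Oracle properties, Sharp threshold

## 1. Introduction

In insurance, medicine and credit scoring, covariate effects often differ between unobserved groups of subjects. Supervised clustering estimates the groups and their effects together. Standard errors are usually reported as though the groups were known, so it matters when this practice can be justified.

Li, Li, Zhang and Zheng (hereafter LLZZ) justify it for TRUE in their Theorem 2. They show that the maximum likelihood estimator (MLE) under the true partition is a local minimizer of the penalized objective. Two difficulties remain. First, the objective has many local minimizers, and the theorem does not say how to find a good one. Finding the true partition is often impossible, since each subject is observed once. Second, every cluster must have far more than $n^{2/3}$ members.

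### 1.1. Main contributions

We make three contributions.

First, Theorem 1 replaces existence by construction. For log-concave location models of fixed dimension, our algorithm returns a strict local minimizer that has the correct number of clusters and is asymptotically equivalent to the oracle estimator. No model for the memberships is assumed, and they may depend on the covariates. The result holds far below the separation needed for exact recovery.

Second, Theorem 2 gives a lower bound for all estimators, which yields exact thresholds. With proportional cluster sizes, the oracle law is attainable if and only if the separation diverges, however slowly. With heterogeneous intercepts and standard normal errors, it is attainable if and only if each gap exceeds $\sqrt{2|\log(N_k/N_l)|}$ by a diverging amount, where $N_k$ and $N_l$ are the two cluster sizes.

Third, Theorem 3 strengthens the existence statement for general likelihoods and growing dimensions. The cluster size exponent falls from $2/3$ to the optimal $1/2$, the error bounds improve, and the penalty level may be smaller by a factor of $n$.

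### 1.2. Literature review

**Fusion methods.** Local oracle theorems for pairwise fusion go back to Ma and Huang (2017) and Ma et al. (2020). A recent version for censored data, by Xu et al. (2026), needs at least $N_{\min}\gg n^{1/2+r}\sqrt{p+qK}$ for some $r>0$. It again concerns the minimizer defined by the true partition. Stokell et al. (2021) prove a global oracle theorem for a different fusion penalty, at separations that allow exact recovery. They also point out that local theorems hold at separations where no estimator can recover the partition.

**Estimation with uncertain labels.** Classifying and then refitting is biased in general (Bryant and Williamson 1978). For independent, identically distributed mixtures, it is classical that missing labels cost little information when the components are far apart (see Redner and Walker 1984). Dzemski and Okui (2021) obtain parametric rates in long panels with some misclassified units. We know of no earlier necessary and sufficient condition for the oracle law in the present model, where the labels are arbitrary parameters.

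**Growing dimension.** Theorem 3 uses an expansion in the tradition of Huber (1973), Mammen (1989), He and Shao (2000), and Gauss and Nagler (2026). Its exponent reflects the incidental parameter bias of Neyman and Scott (1948). Hahn et al. (2026) study this bias for known groups.

**Borrowed tools.** Our initial estimator combines the product criterion of Lindsay (1989) with Fourier deconvolution (Stefanski and Carroll 1990). Projecting out mixing weights is standard in semiparametric theory (Bickel et al. 1993). The discretized one-step update is due to Le Cam (see van der Vaart 1998, Section 5.7). We round a linear program as in Lenstra et al. (1990). Lemma 1 adapts a certificate from convex clustering (Panahi et al. 2017), and Theorem 2 uses a $\chi^2$ comparison in the manner of Chapman and Robbins (1951).

### 1.3. Organization

Section 2 gives the model, Section 3 the algorithm, and Section 4 the theory. Section 5 discusses limitations. Sections A and B contain the proofs.

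**Notations.** We write $u_n\gg v_n$ when $u_n>0$ and $v_n/u_n\to0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ do not depend on $n$, and $\asymp$ means equality up to such constants. "With high probability" means with probability tending to one.

## 2. Supervised clustering via truncated fusion learning

### 2.1. Problem setup

The observations $(y_i,x_i,z_i)$, $i\le n$, are independent. Here $x_i\in\mathbb R^p$, and $z_i\in\mathbb R^q$ has first entry 1. Given $v_i=(x_i^\top,z_i^\top)^\top$, the response has density $f(y;\theta_i^*)$ with
$$\theta_i^*=x_i^\top\beta^*+z_i^\top\gamma_i^*.$$
An unknown nonrandom partition $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_K\}$, with $K\ge2$, has cluster sizes $N_1,\dots,N_K$. Subject $i$ has label $g_i$, and $\gamma_i^*=\alpha^*_{g_i}$. The separation is $d_n=\min_{k\ne l}\|\alpha_k^*-\alpha_l^*\|$. All these quantities may vary with $n$.

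Let $\zeta=(\beta,\alpha_1,\dots,\alpha_K)\in\mathbb R^D$, where $D=p+qK$, and let $\zeta_k=(\beta,\alpha_k)$. Define $w_{ik}\in\mathbb R^D$ by
$$\theta_{ik}(\zeta)=v_i^\top\zeta_k=w_{ik}^\top\zeta,$$
and put $\boldsymbol\theta_i(\zeta)=(\theta_{ik}(\zeta))_k$. The oracle estimator $\widehat\zeta^{or}$ is the MLE when $\mathcal G$ is known. The Fisher information of the whole sample in that model is $I_n$.

### 2.2. Truncated fusion learning

For $\lambda_n,\kappa_n>0$, the TRUE objective is
$$Q_n(\beta,\gamma)=-\frac1n\sum_i\log f(y_i;x_i^\top\beta+z_i^\top\gamma_i)+\lambda_n\sum_{i<j}\min(\|\gamma_i-\gamma_j\|,\kappa_n).\tag{1}$$
Estimated clusters are always relabeled so that $\widehat\zeta$ is closest to $\zeta^*$. An estimator has the *oracle law* if
$$A_nI_n^{1/2}(\widehat\zeta-\zeta^*)\xrightarrow{d}N(0,\Sigma)\tag{2}$$
whenever the nonrandom matrices $A_n$ have a fixed number of rows and $A_nA_n^\top\to\Sigma$, a positive definite matrix.

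Put $\tau_n=N_{\min}^{-1}\sqrt{(p+q)n}$. Besides regularity conditions, Theorem 2 of LLZZ assumes
$$N_{\min}\gg(p+q)n^{2/3},\qquad d_n>\kappa_n=a\lambda_n\gg\tau_n.$$
It asserts that some local minimizer of (1) has partition $\mathcal G$, error $O_P(\tau_n)$, and the oracle law. Their display (13) has an extra factor $\sqrt n$; the correct normalization (2) is the one in their Lemma 2.

Theorem 4 of LLZZ concerns computed minimizers. It assumes that only $o(\lambda_n^{-2}(p+q)n)=o(N_{\min}^2)$ fitted pairs are closer than $\kappa_n$. A fit with the true partition has at least $\binom{N_{\min}}2$ such pairs, so that theorem does not supply an estimator with these properties.

## 3. An algorithm for selecting a local minimizer

In this section $f(y;\theta)=f_0(y-\theta)$, where $f_0=e^{-\rho}$ is a known density. Put
$$\psi=\rho',\qquad W=1+|\rho|,\qquad b_n=n^{1/2}(\log n)^{3/4},\qquad R_n=n^{1/4}(\log n)^{1/2}.$$
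The algorithm first estimates the coefficients without classifying anyone. It then finds a partition whose MLE nearly reproduces that estimate. Ties are broken arbitrarily, and the output is arbitrary if a step is undefined.

### 3.1. Initialization

Let $\chi$ be the characteristic function of $f_0$, and fix $s_0>0$ with $|\chi|\ge1/2$ on $[-s_0,s_0]$. With $\operatorname{sinc}x=(\sin x)/x$, define for $\boldsymbol\theta\in\mathbb R^L$
$$\Pi_{\boldsymbol\theta}(t)=\prod_{k=1}^L\big[1-\operatorname{sinc}\{s_0(t-\theta_k)/L\}\big]=\int e^{\mathrm ist}\,\nu_{\boldsymbol\theta}(ds).$$
Here $\nu_{\boldsymbol\theta}$ is the convolution of the $L$ measures $\delta_0-\frac{L}{2s_0}e^{-\mathrm is\theta_k}\mathbf 1_{\{|s|\le s_0/L\}}ds$. It is supported on $[-s_0,s_0]$ and has total variation at most $2^L$. Hence
$$h_{\boldsymbol\theta}(y)=\operatorname{Re}\int e^{\mathrm isy}\chi(s)^{-1}\nu_{\boldsymbol\theta}(ds)$$
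is bounded by $2^{L+1}$ and has mean $\Pi_{\boldsymbol\theta}(t)$ under $f_0(\cdot-t)$.

For $\zeta$ with $L$ cluster blocks, set $S_L(\zeta)=\sum_ih_{\boldsymbol\theta_i(\zeta)}(y_i)$. Let $\mathcal Z_L=(n^{-1}\mathbb Z\cap[-n,n])^{p+qL}$.

**Step 1.** Let $\widehat K$ be the least $L$ for which some $\bar\zeta\in\mathcal Z_L$ has $S_L(\bar\zeta)\le b_n$, and keep such a $\bar\zeta$. Let $\bar\zeta_{-k}$ be $\bar\zeta$ with $\bar\alpha_k$ deleted. Let $m_k$ be the power of two nearest to $\max\{1,S_{\widehat K-1}(\bar\zeta_{-k})\}$.

The number $m_k$ estimates $N_k$ up to a constant factor.

### 3.2. An estimating equation valid for every label

For $\boldsymbol\theta\in\mathbb R^{\widehat K}$, write
$$f_k=f_0(\cdot-\theta_k),\quad\psi_k=\psi(\cdot-\theta_k),\quad\mu=\sum_km_kf_k,\quad\pi_k=m_kf_k/\mu.$$
Let $\Gamma$ be the Gram matrix of the functions $\pi_k/\sqrt{m_k}$ in $L^2(\mu)$. If $\lambda_{\min}(\Gamma)\ge1/2$, let $\phi_k(\cdot;\boldsymbol\theta)$ be the residual of $\pi_k\psi_k$ after orthogonal projection onto the span of $\pi_1,\dots,\pi_{\widehat K}$. Otherwise put $\phi_k=0$. In both cases $\int\phi_kf_l=0$ for every $l$.

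Define
$$B=\operatorname{diag}\big(\sqrt n\,\mathbf I_p,\sqrt{m_1}\,\mathbf I_q,\dots,\sqrt{m_{\widehat K}}\,\mathbf I_q\big),\qquad a_{ik}=B^{-1}w_{ik},$$
$$\Psi(\zeta)=\sum_{i,k}a_{ik}\,\phi_k(y_i;\boldsymbol\theta_i(\zeta)).$$

**Step 2.** Let $\zeta^\circ$ minimize $\|\Psi(\zeta)\|$ among the $\zeta$ such that $B\zeta$ has integer entries and $\|B(\zeta-\bar\zeta)\|\le R_n$. Let $\widehat J$ have $j$th column $\Psi(\zeta^\circ)-\Psi(\zeta^\circ+B^{-1}\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Set
$$\widetilde\zeta=\zeta^\circ+B^{-1}\widehat J^{-1}\Psi(\zeta^\circ).$$

### 3.3. Refinement

Let $\bar g_i$ maximize $m_kf_0(y_i-\theta_{ik}(\zeta^\circ))$ over $k$. Consider weights $\xi_{ik}\ge0$ with $\sum_k\xi_{ik}=1$, subject to $\xi_{ik}=0$ whenever $W(y_i-\theta_{ik}(\widetilde\zeta))>(\log n)^2$. Put
$$T(\xi)=\Big\|\sum_{i,k}\xi_{ik}a_{ik}\psi(y_i-\theta_{ik}(\widetilde\zeta))\Big\|_1+\sum_{i,k}\frac{|\xi_{ik}-\mathbf 1_{\{\bar g_i=k\}}|}{m_k}.$$
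The second term is affine on the feasible set. Writing the vector in the first term as a difference of two nonnegative vectors turns the minimization of $T$ into a linear program with $n+p+q\widehat K$ equality constraints.

**Step 3.** Take a basic optimal solution $\xi$, and choose labels $\widehat g_i$ with $\xi_{i\widehat g_i}>0$. Return their partition $\widehat{\mathcal G}$, the MLE $\widehat\zeta$ under that partition, and $\widehat\gamma_i=\widehat\alpha_{\widehat g_i}$.

When $\widehat K=K$, the algorithm uses $n^{O(D)}$ evaluations of explicit functions and integrals, one linear program, and one convex minimization in $D$ variables.

## 4. Asymptotic properties

### 4.1. Technical assumptions

Assumptions 1–2 are used for Theorems 1–2.

**ASSUMPTION 1.** *The errors $e_i=y_i-\theta_i^*$ are independent with density $f_0=e^{-\rho}$. The function $\rho$ is strictly convex and three times continuously differentiable, and $|\rho'|+|\rho''|+|\rho'''|\le C(1+|\rho|)$.*

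**ASSUMPTION 2.** *The numbers $p,q,K$ are fixed, the $v_i$ are nonrandom and bounded, $\|\zeta^*\|_\infty\le n$, and $N_{\min}\gg n^{1/2}\log n$. Moreover,*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\max_k\sup_{\|u\|=1}\frac{\#\{i\in\mathcal G_k:|u^\top v_i|\le t\}}{N_k}=0.\tag{3}$$

Assumption 1 covers normal and logistic errors. After taking logarithms, it also covers exponential, Weibull and gamma regression with log link and known shape. Condition (3) says that no cluster concentrates near a hyperplane. Some condition of this kind is needed for identifiability (Hennig 2000).

We measure the overlap of two clusters relative to the smaller one:
$$\omega_{kl}(t)=\frac{\int\min\{N_kf_0(y),N_lf_0(y-t)\}\,dy}{\min(N_k,N_l)}\in[0,1],\qquad\omega(\boldsymbol\theta)=\max_{k\ne l}\omega_{kl}(\theta_l-\theta_k).$$
Its largest cluster average and its overall average are
$$\Omega_n=\max_k\frac1{N_k}\sum_{i\in\mathcal G_k}\omega(\boldsymbol\theta_i(\zeta^*)),\qquad\bar\Omega_n=\frac1n\sum_i\omega(\boldsymbol\theta_i(\zeta^*)).$$

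Assumptions 3–4 are used for Theorem 3. They allow a general likelihood, fixed or random covariates, and growing $p,q,K$. Put $r_i(t)=-\log f(y_i;\theta_i^*+t)$ and $\varepsilon_i=-r_i'(0)$.

**ASSUMPTION 3.** *Each $r_i$ is convex and three times continuously differentiable. Also $\mathbb E(\varepsilon_i\mid v_i)=0$ and $\iota_i:=\mathbb E(\varepsilon_i^2\mid v_i)=\mathbb E\{r_i''(0)\mid v_i\}>0$.*

**ASSUMPTION 4.** *We have $\max_{i,j}\mathbb E(M_i^4v_{ij}^4)\le C$, where*
$$M_i=1+|\varepsilon_i|+\iota_i+(1+\iota_i^{-1})\Big\{r_i''(0)+\sup_{|t|\le1}|r_i'''(t)|\Big\}.$$

In linear and logistic regression, Assumption 4 asks only for bounded fourth moments of the covariates. In general it is stronger than Assumption 3 of LLZZ. It supplies the uniform Taylor remainder and the fourth moments of the score that their proof also uses.

### 4.2. Theoretical results

**THEOREM 1.** *(Oracle properties of a computed local minimizer) Suppose Assumptions 1–2 hold and $\Omega_n\to0$. Let $\lambda_n\ge n^{-1}N_{\min}^{-1/2}$ and $0<\kappa_n\le d_n-1$. With high probability, the output $(\widehat\beta,\widehat\gamma)$ of Steps 1–3 is a strict local minimizer of $Q_n$. It satisfies*
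$$\|\widehat\beta-\beta^*\|=O_P(n^{-1/2}),\qquad\|\widehat\alpha_k-\alpha_k^*\|=O_P(N_k^{-1/2}).$$
*Moreover:*

1. *$|\widehat{\mathcal G}_k\,\triangle\,\mathcal G_k|=o_P(N_k)$ for every $k$;*
2. *$\mathbb P(\widehat K=K)\to1$;*
3. *$I_n^{1/2}(\widehat\zeta-\widehat\zeta^{or})=o_P(1)$, and $\widehat\zeta$ has the oracle law (2).*

The condition $\Omega_n\to0$ forces $d_n\to\infty$, so any fixed positive $\lambda_n$ and $\kappa_n$ are allowed.

Conclusion 1 cannot be upgraded to exact recovery. Take $p=0$, two clusters of proportional size, $z_i=(1,i/n)^\top$, and $\alpha_2^*-\alpha_1^*=(0,d_n)^\top$. Changing the label of subject 1 shifts $y_1$ by $d_n/n$. If $d_n=O(n)$, no procedure recovers both resulting partitions with high probability. Theorem 1 already applies when $d_n=\log\log n$.

To state the converse, call a sequence of models a *neighbor* of the given one if it:

- has the same covariates and error law, and satisfies Assumption 2;
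- has cluster sizes $(1+o(1))N_k$;
- has coefficients within distance $N_{\min}^{-1/2}$ of $\zeta^*$.

The oracle law is *attainable* if a single estimator satisfies (2) along every neighbor.

**THEOREM 2.** *(Necessity of vanishing overlap) Suppose Assumptions 1–2 hold and $d_n\gg N_{\min}^{-1/2}$. If the oracle law is attainable, then $\bar\Omega_n\to0$.*

**COROLLARY 1.** *(Exact thresholds) Suppose Assumptions 1–2 hold and $d_n\gg N_{\min}^{-1/2}$. If $q=1$ or $N_{\min}\ge cn$, the oracle law is attainable if and only if $\bar\Omega_n\to0$, and Steps 1–3 then attain it. In particular:*

1. *If $N_{\min}\ge cn$, the condition is $d_n\to\infty$.*
2. *If $q=1$ and the errors are standard normal, the condition is*
$$\min_{k\ne l}\Big\{|\alpha_k^*-\alpha_l^*|-\sqrt{2|\log(N_k/N_l)|}\Big\}\to\infty.$$

Thus, for fixed coefficients and proportional clusters, the local minimizer of LLZZ exists, but no estimator shares its limit law along all neighbors.

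The last theorem concerns existence for general likelihoods. Put $\sigma_n^2=\operatorname{tr}(I_n^{-1})$.

**THEOREM 3.** *(Existence at the optimal cluster size) Suppose Assumptions 3–4 hold, together with one of the following:*

*(a) $\lambda_{\min}(I_n)\ge cN_{\min}$ and $N_{\min}\gg(p+q)n^{1/2}$;*

*(b) $\lambda_{\min}(\sum_{i\in\mathcal G_k}\mathbb E\,\iota_iv_iv_i^\top)\ge cN_k$ for all $k$, and $p^2/n+q^2\sum_kN_k^{-1}\to0$.*

*Let $\lambda_n\ge n^{-1}N_{\min}^{-1/2}$ and $d_n-\kappa_n\gg\sigma_n$. With high probability, the oracle estimator is a strict local minimizer of $Q_n$ with partition $\mathcal G$. It has the oracle law, and*
$$\|\widehat\zeta^{or}-\zeta^*\|=O_P(\sigma_n),\qquad\sigma_n\le C\sqrt{(p+qK)/N_{\min}}\le C\tau_n.$$
*Under (b), its errors in $\beta$, $\alpha_k$ and $\gamma$ are $O_P(\sqrt{p/n})$, $O_P(\sqrt{q/N_k})$ and $O_P(\sqrt{qK})$.*

*Conversely, take $p=0$, $q=1$ and $f(y;\theta)=\exp(y-\theta-e^{y-\theta})$. Assumptions 3–4 and both eigenvalue conditions hold, but the oracle estimator satisfies (2) only if $\sum_kN_k^{-1}\to0$. For equal cluster sizes this means $N_{\min}\gg n^{1/2}$.*

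The eigenvalue condition in (a) is that of LLZZ. A margin between $d_n$ and $\kappa_n$ is also used in their proof. For fixed $p,q$ and equal cluster sizes, the permitted number of clusters rises from $o(n^{1/3})$ to $o(n^{1/2})$. Under (b) with fixed $q$ and $K$, the smallest cluster may grow arbitrarily slowly.

## 5. Discussion

Oracle inference after supervised clustering does not require the true partition. In the settings of Corollary 1, it is possible exactly when the overlap vanishes.

The constructive result is narrower in model scope than Theorem 3. It assumes a known location family and fixed dimensions, and condition (3) excludes discrete covariates. Its grid search is polynomial but expensive, and we make no claim about the stagewise algorithm of LLZZ. For heterogeneous slopes with very unequal clusters, $\Omega_n$ and $\bar\Omega_n$ can differ, and the exact threshold remains open.

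## References

Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA (1993) *Efficient and Adaptive Estimation for Semiparametric Models* (Johns Hopkins University Press).

Bryant P, Williamson JA (1978) Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65:273–281.

Chapman DG, Robbins H (1951) Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22:581–586.

Dzemski A, Okui R (2021) Convergence rate of estimators of clustered panel models with misclassification. *Econ. Lett.* 203:109844.

Gauss J, Nagler T (2026) Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395, revised version.

Hahn J, Liao Z, Menzel K, Vuong Q, Zhou W (2026) Estimation and inference in panel models with grouped heterogeneity. arXiv:2612.22043.

He X, Shao QM (2000) On parameters of increasing dimensions. *J. Multivariate Anal.* 73:120–135.

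Hennig C (2000) Identifiability of models for clusterwise linear regression. *J. Classification* 17:273–296.

Huber PJ (1973) Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1:799–821.

Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46:259–271.

Li L, Li Y, Zhang J, Zheng Z. Truncated fusion learning on supervised clustering and its fast stagewise algorithm. Manuscript submitted to *INFORMS J. Comput.*

Lindsay BG (1989) Moment matrices: applications in mixtures. *Ann. Statist.* 17:722–740.

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* 112:410–423.

Ma S, Huang J, Zhang Z, Liu M (2020) Exploration of heterogeneous treatment effects via concave fusion. *Int. J. Biostat.* 16(1).

Mammen E (1989) Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17:382–400.

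Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16:1–32.

Panahi A, Dubhashi D, Johansson FD, Bhattacharyya C (2017) Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.

Redner RA, Walker HF (1984) Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.* 26:195–239.

Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. *Statistics* 21:169–184.

Stokell BG, Shah RD, Tibshirani RJ (2021) Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B* 83:579–611.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Xu Z, Li D, Zheng Z (2026) Robust subgroup analysis for heterogeneous censored data. *Stat*, doi:10.1002/sta4.70158.

## A. Proofs of main results

We use three lemmas, which are proved in Section B.

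**LEMMA 1.** *(Local optimality) Suppose $-\log f(y;\theta)$ is convex and differentiable in $\theta$. Let $\widehat\zeta$ be the unique MLE under some partition $\{\mathcal H_k\}$, and let $\nabla_i$ be the gradient in $\gamma_i$ of the $i$th negative log-likelihood at this fit. Suppose that $\|\widehat\alpha_k-\widehat\alpha_l\|>\kappa_n$ for $k\ne l$, and that $2\|\nabla_i\|<n\lambda_n|\mathcal H_k|$ for all $k$ and $i\in\mathcal H_k$. Then the fit is a strict local minimizer of $Q_n$.*

**LEMMA 2.** *(Projected scores) Suppose Assumption 1 holds, $K$ is fixed and $m_k\asymp N_k$. For any $\boldsymbol\theta\in\mathbb R^K$, put $\Delta_{kl}=(\phi_k-\mathbf 1_{\{k=l\}}\psi_l)/\sqrt{m_k}$. Then, for every $r\ge2$,*
$$\int\Delta_{kl}f_l=0,\qquad m_l\int\Delta_{kl}^2f_l\le C\omega(\boldsymbol\theta)^{1/2},\qquad m_l\int|\Delta_{kl}|^rf_l\le C_rN_{\min}^{1-r/2}.$$

**LEMMA 3.** *(Oracle expansion) Suppose Assumption 3 holds and $I_n$ is invertible. Put $c_i=I_n^{-1/2}w_{ig_i}$ and $\eta_n^2=\sum_i\mathbb E(M_i^4\|c_i\|^4)$. If $\eta_n\to0$, the oracle estimator exists and is unique with high probability, and*
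$$\Big\|I_n^{1/2}(\widehat\zeta^{or}-\zeta^*)-\sum_i\varepsilon_ic_i\Big\|=O_P(\eta_n),\qquad\max_i|\theta_{ig_i}(\widehat\zeta^{or})-\theta_i^*|=o_P(1).$$

We also use the following consequence of Taylor's theorem.

**(C)** Let $F$ be convex with Hessian at least $c\mathbf I$ on the unit ball around $u_0$. If $\|\nabla F(u_0)\|<c/2$, then $F$ has a unique minimizer, and it lies within $2\|\nabla F(u_0)\|/c$ of $u_0$.

Finally, we record some consequences of Assumption 1. The function $\rho$ is bounded below and grows at least linearly. Hence $\mathbb E\exp\{W(e_1)/2\}<\infty$ and $\max_iW(e_i)=O_P(\log n)$. Gronwall's inequality gives $W(y+t)\le e^{C|t|}W(y)$, so
$$|\rho^{(j)}(y+t)|\le CW(y)\qquad(|t|\le1,\ j=1,2,3).\tag{4}$$
Integration by parts gives $\mathbb E\psi(e_1)=0$ and $\iota:=\mathbb E\psi(e_1)^2=\mathbb E\rho''(e_1)>0$.

For $|t|\le1$, the second derivative in $t$ of $f_0(y-t)/f_0(y)$ is bounded by $CW(y)^2e^{C|t|W(y)}$. Therefore, for small $|t|$,
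$$\mathbb E\Big\{\frac{f_0(e_1-t)}{f_0(e_1)}-1-t\psi(e_1)\Big\}^2\le Ct^4.\tag{5}$$

Also $\int|f_0(y-t)-f_0(y)|dy\le C|t|$. A change of variable in the definition of $\omega_{kl}$ places the shift on the term with the smaller weight. So $\omega_{kl}$ is Lipschitz, uniformly in $n$.

Lastly, $\omega_{kl}(t)\ge\int\min\{f_0(y),f_0(y-t)\}dy$, which is positive and continuous in $t$. Since the covariates are bounded and $\bar\Omega_n\le\Omega_n$, either of $\Omega_n\to0$ and $\bar\Omega_n\to0$ implies $d_n\to\infty$.

### A.1. Proof of Theorem 1

Note that $\sqrt{n\log n}\ll b_n\ll R_n^2\ll N_{\min}$.

**Step (i): the initial estimator.** Let $\bar S_L(\zeta)=\sum_i\Pi_{\boldsymbol\theta_i(\zeta)}(\theta_i^*)$ be the mean of $S_L(\zeta)$. Hoeffding's inequality and a union bound give
$$\max_{L\le K}\max_{\zeta\in\mathcal Z_L}|S_L(\zeta)-\bar S_L(\zeta)|=O_P(\sqrt{n\log n})=o_P(b_n).$$
Since $1-\operatorname{sinc}x\asymp\min(1,x^2)$, we have, uniformly in $\zeta$ and $L\le K$,
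$$\bar S_L(\zeta)\asymp\sum_{l=1}^KN_l\prod_{k=1}^L\min(1,\|\zeta_k-\zeta_l^*\|^2).\tag{6}$$
The upper bound uses bounded covariates. For the lower bound, choose $t$ so that the fraction in (3) is eventually at most $1/(2K)$. At least half of $\mathcal G_l$ then satisfies $|v_i^\top(\zeta_k-\zeta_l^*)|\ge t\|\zeta_k-\zeta_l^*\|$ for all $k$.

The following statements hold with high probability. The grid point nearest $\zeta^*$ has $\bar S_K\le C/n$, so $\widehat K\le K$. Since $\bar S_{\widehat K}(\bar\zeta)\le2b_n=o(N_{\min})$, (6) shows that every $\zeta_l^*$ is within $o(1)$ of some $\bar\zeta_k$. As $d_n\to\infty$, this forces $\widehat K=K$. After relabeling, the factors with $k\ne l$ in (6) equal one, so
$$N_l\|\bar\zeta_l-\zeta_l^*\|^2\le Cb_n\quad\text{for all }l.$$
Applying (6) to $\bar\zeta_{-k}$ gives $\bar S_{K-1}(\bar\zeta_{-k})\asymp N_k+O(b_n)$. Hence
$$m_k\asymp N_k,\qquad\|B(\bar\zeta-\zeta^*)\|\le C\sqrt{b_n}=o(R_n).\tag{7}$$
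The $m_k$ are powers of two, so $(m_1,\dots,m_K)$ lies in a nonrandom set of bounded size. By a union bound, it suffices to analyze Steps 2–3 for nonrandom $m_k\asymp N_k$.

**Step (ii): linearization.** Write $u=B(\zeta-\zeta^*)$, and define $u^\circ,\widetilde u,\widehat u$ in the same way. Put
$$a_i=a_{ig_i},\qquad U=\sum_ia_i\psi(e_i),\qquad J=\iota\sum_ia_ia_i^\top=B^{-1}I_nB^{-1}.$$
We have $\|a_{ik}\|\le Cm_k^{-1/2}$. By (3), the eigenvalues of $J$ lie in $[c,C]$, and so $U=O_P(1)$.

For $\|u\|\le3R_n$, all $|a_{ik}^\top u|$ are at most $\delta_n=CR_nN_{\min}^{-1/2}\to0$. Uniformly on this ball,
$$\sum_i\rho''(e_i-a_i^\top u)a_ia_i^\top=J+o_P(1),\qquad\sum_ia_i\psi(e_i-a_i^\top u)=U-Ju+o_P(1)\|u\|.\tag{8}$$
At $u=0$, the first statement follows from Chebyshev's inequality. By (4), moving $u$ changes the sum by at most $C\delta_n\sum_iW(e_i)\|a_i\|^2=O_P(\delta_n)$. Integration gives the second statement.

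We claim that
$$\max_{B\zeta\in\mathbb Z^D,\ \|u\|\le3R_n}\frac{\|\Psi(\zeta)-U+Ju\|}{1+\|u\|}=o_P(1).\tag{9}$$
Fix such a $\zeta$; all bounds below are uniform in it. Put $t_i=a_i^\top u$ and
$$X_i=\sum_ka_{ik}\phi_k(y_i;\boldsymbol\theta_i(\zeta))-a_i\psi(y_i-\theta_i^*-t_i).$$
Let $\mathbb E'$ denote expectation under the coefficients $\zeta$ and the true labels. Lemma 2, the Lipschitz property of $\omega$, and Jensen's inequality give
$$\mathbb E'X_i=0,\qquad\sum_i\mathbb E'\|X_i\|^2\le C(\Omega_n+\delta_n)^{1/2}=o(1),\qquad\sum_i\mathbb E'\|X_i\|^r\le C_rN_{\min}^{1-r/2}.$$

Let $\Lambda_i$ be the ratio of the true density of $y_i$ to its density under $\zeta$. By (5),
$$\sum_i\mathbb E'(\Lambda_i-1)^2\le C\sum_it_i^2\le C\|u\|^2.\tag{10}$$
The Cauchy–Schwarz inequality now gives
$$\Big\|\sum_i\mathbb EX_i\Big\|=\Big\|\sum_i\mathbb E'\{X_i(\Lambda_i-1)\}\Big\|=o(1)\|u\|.$$
For each fixed $r\ge2$, it also gives
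$$\sum_i\mathbb E\|X_i\|^r\le\sum_i\mathbb E'\|X_i\|^r+C\|u\|\Big(\sum_i\mathbb E'\|X_i\|^{2r}\Big)^{1/2}\le o(1)+C_r\delta_n=o(1).$$

For independent centered vectors $Y_i$ in fixed dimension, Rosenthal's inequality bounds $\mathbb E\|\sum Y_i\|^r$ by $C_r\{(\sum\mathbb E\|Y_i\|^2)^{r/2}+\sum\mathbb E\|Y_i\|^r\}$. Thus $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|^r=o(1)$.

Take $r=D+2$. The sum of $(1+\|u\|)^{-r}$ over any translate of $\mathbb Z^D$ is at most $C$. Hence the maximum of $\|\sum_i(X_i-\mathbb EX_i)\|/(1+\|u\|)$ over the points in (9) tends to zero in $L^r$. Together with (8), this proves (9).

**Step (iii): the one-step estimator.** By (7), the search region of Step 2 lies in $\|u\|\le2R_n$. With high probability it contains the lattice point nearest to $u=J^{-1}U$, where $\|\Psi\|=O_P(1)$ by (9). So $\|\Psi(\zeta^\circ)\|=O_P(1)$. Applying (9) again gives, in turn,
$$u^\circ=O_P(1),\qquad\widehat J=J+o_P(1),\qquad\widetilde u=J^{-1}U+o_P(1).\tag{11}$$

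**Step (iv): the preliminary labels.** Fix $M$ and a lattice point $\zeta$ with $\|u\|\le M$, and classify using $\zeta$ in place of $\zeta^\circ$. Under $\mathbb E'$, a subject $i\in\mathcal G_l$ is sent to $k\ne l$ with probability at most
$$m_l^{-1}\int\min(m_kf_k,m_lf_l)\le C\,\omega(\boldsymbol\theta_i(\zeta))\min(N_k,N_l)/N_l.$$
The expected number of such subjects is therefore $o(\min(N_k,N_l))$.

By (10), $\mathbb E'\prod_i\Lambda_i^2\le e^{CM^2}$. So events whose probability vanishes under $\zeta$ also have vanishing probability under $\zeta^*$. Only boundedly many lattice points have $\|u\|\le M$, and $u^\circ=O_P(1)$. It follows that
$$|\{i:\bar g_i=k\}\,\triangle\,\mathcal G_k|=o_P(N_k)\quad\text{for every }k.\tag{12}$$

**Step (v): the final partition.** The true labels are feasible in Step 3 with high probability, because $\max_iW(e_i)=O_P(\log n)$. By (8), (11) and (12), they have $T=o_P(1)$.

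A basic optimal solution has at most $n+D$ positive variables. Each subject accounts for at least one, so at most $D$ subjects are split between clusters. Rounding them changes $T$ by $O((\log n)^2N_{\min}^{-1/2})=o(1)$. The labels $\widehat g_i$ therefore have $T=o_P(1)$. With (12), this proves conclusion 1.

Let $F(u)$ be the negative log-likelihood under these labels. The first term of $T$ shows that $\nabla F(\widetilde u)=o_P(1)$. On $\|u-\widetilde u\|\le1$, convexity of $\rho$ gives
$$\nabla^2F(u)\succeq\sum_{i:\widehat g_i=g_i}\rho''(e_i-a_i^\top u)a_ia_i^\top.$$
This differs from the full sum in (8) by at most $C\sum_lN_l^{-1}\sum_{i\in\mathcal G_l\setminus\widehat{\mathcal G}_l}W(e_i)$. That quantity is $o_P(1)$ by conclusion 1 and the Cauchy–Schwarz inequality. By (C), the MLE is unique and
$$\widehat u=J^{-1}U+o_P(1).$$
The same argument with the true labels gives the same expansion for the oracle estimator. The error bounds and the equivalence in conclusion 3 follow. The vector $I_n^{1/2}B^{-1}J^{-1}U$ has identity covariance and $\sum_i\|a_i\|^4\to0$, so Lyapunov's theorem gives (2).

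Finally, the feasibility constraint and (4) give $\max_i\|\nabla_i\|\le C(\log n)^2$. With high probability, $n\lambda_n|\widehat{\mathcal G}_k|\ge\sqrt{N_{\min}}/2$, and the fitted gaps are at least $d_n-o_P(1)>\kappa_n$. Lemma 1 completes the proof. ∎

### A.2. Proof of Theorem 2

Suppose $\widehat\zeta$ attains the oracle law while $\bar\Omega_n\not\to0$. Along a subsequence there are fixed $k\ne l$ and $c_0>0$ with $N_k\le N_l$ and
$$n^{-1}\sum_i\omega_{kl}\big(z_i^\top(\alpha_l^*-\alpha_k^*)\big)\ge c_0.$$
Obtain $\zeta'$ from $\zeta^*$ by adding $t=\pm N_k^{-1/2}$ to the intercept of cluster $k$. Choose the sign so that $\|\zeta'\|_\infty\le n$; we may assume it is constant along the subsequence. Define $B$ with $m_j=N_j$, and let $\mathbf e=B(\zeta'-\zeta^*)$.

**Step (i): random labels.** Draw the labels independently with $\mathbb P(g_i=j)=N_j/n$. The whole design satisfies the analogue of (3). So, along a further subsequence, the mean of $B^{-1}I_nB^{-1}$ converges to a positive definite matrix $J$. Since the first entry of $z_i$ is 1, we have $\mathbf e^\top J\mathbf e=\iota$.

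The slabs $\{v:|u^\top v|\le s\}$ cut out only polynomially many subsets of the design. By Hoeffding's inequality, the label counts in all these subsets are within $O_P(\sqrt{n\log n})=o_P(N_{\min})$ of their means. Chebyshev's inequality gives $B^{-1}I_nB^{-1}=J+o_P(1)$.

Hence there are sets $\mathcal T_n$ of labelings, of probability tending to one, with the following property. Every sequence chosen from them satisfies Assumption 2, has sizes $(1+o(1))N_j$, and has $B^{-1}I_nB^{-1}\to J$.

The oracle law holds along every such sequence, at both $\zeta^*$ and $\zeta'$. It therefore holds uniformly over $\mathcal T_n$, and also after averaging over the labels. Let $P$ and $P'$ be the averaged laws of the responses. Because $d_n\gg N_{\min}^{-1/2}$, relabeling $\widehat\zeta$ toward $\zeta^*$ or toward $\zeta'$ gives the same result with high probability. The single statistic $B(\widehat\zeta-\zeta^*)$ thus converges to $N(0,J^{-1})$ under $P$ and to $N(\mathbf e,J^{-1})$ under $P'$.

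The $\chi^2$ divergence cannot increase under a measurable map, and it is lower semicontinuous under weak convergence. Consequently,
$$\liminf\{1+\chi^2(P'\|P)\}\ge\exp(\mathbf e^\top J\mathbf e)=e^{\iota}.\tag{13}$$

**Step (ii): loss of information.** Under both $P$ and $P'$ the responses are independent. Use the notation of Section 3.2 at $\boldsymbol\theta_i(\zeta^*)$, with an added index $i$. By (5), the divergence for the $i$th response is
$$\chi_i^2=\frac{N_k}n\int\pi_{ik}(y)\Big\{\frac{f_{ik}(y-t)}{f_{ik}(y)}-1\Big\}^2f_{ik}(y)\,dy\le\frac1n\Big\{\iota-\int(1-\pi_{ik})\psi_{ik}^2f_{ik}+C|t|\Big\}.$$
We have $1-\pi_{ik}\ge\frac12\min\{1,N_lf_{il}/(N_kf_{ik})\}$. Hence the average over $i$ of $\int(1-\pi_{ik})f_{ik}$ is at least $c_0/2$.

As $\psi$ is strictly increasing, some $s>0$ has $\mathbb P(|\psi(e_1)|\le s)\le c_0/4$. It follows that
$$\sum_i\chi_i^2\le\iota-s^2c_0/4+o(1).$$
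But $1+\chi^2(P'\|P)=\prod_i(1+\chi_i^2)\le\exp(\sum_i\chi_i^2)$, which contradicts (13). ∎

### A.3. Proof of Corollary 1

If $q=1$, then $\Omega_n=\bar\Omega_n$. If $N_{\min}\ge cn$, then $\Omega_n\le\bar\Omega_n/c$. Passing to a neighbor changes $\bar\Omega_n$ by $o(1)$. Theorems 1–2 therefore give the first assertion.

For part 1, we have already seen that $\bar\Omega_n\to0$ implies $d_n\to\infty$. Conversely, if $d_n\to\infty$, then (3) shows that all but $o(n)$ subjects have $|z_i^\top(\alpha_k^*-\alpha_l^*)|\ge\sqrt{d_n}$ for all $k\ne l$. Also $\omega_{kl}(t)\le C\int\min\{f_0(y),f_0(y-t)\}dy$, which tends to zero as $|t|\to\infty$.

For part 2, let $d=|\alpha_k^*-\alpha_l^*|$, $a=\sqrt{2|\log(N_k/N_l)|}$ and $s=(d^2-a^2)/(2d)$. With $Z$ standard normal, the overlap of this pair equals $\mathbb E\min\{1,e^{d(Z-s)}\}$. It is at least $\mathbb P(Z\ge s)$, and it tends to zero if $s\to\infty$, because $d\ge2s$. So the overlap vanishes exactly when $s\to\infty$. Finally, $s\le0$ if $d\le a$, and $(d-a)/2\le s\le d-a$ otherwise. ∎

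### A.4. Proof of Theorem 3

Under (a), $\|c_i\|^2\le C\|v_i\|^2/N_{\min}$, so Assumption 4 gives $\eta_n^2\le Cn(p+q)^2/N_{\min}^2\to0$. Under (b),
$$I_n\succeq c\operatorname{diag}(n\mathbf I_p,N_1\mathbf I_q,\dots,N_K\mathbf I_q),$$
so $\eta_n^2\le C(p^2/n+q^2\sum_kN_k^{-1})\to0$. Lemma 3 applies in both cases.

The vector $\sum_i\varepsilon_ic_i$ has identity covariance, and $\sum_i\mathbb E\|A_n\varepsilon_ic_i\|^4\le C\eta_n^2$. Lyapunov's theorem gives (2). For any nonrandom matrix $A$, Lemma 3 also gives
$$\|A(\widehat\zeta^{or}-\zeta^*)\|^2=O_P\{\operatorname{tr}(AI_n^{-1}A^\top)\}.$$
Together with $K\le n/N_{\min}$, this yields all the stated error bounds. In particular, the fitted gaps exceed $\kappa_n$ with high probability.

By Lemma 3, $\|\nabla_i\|\le M_i\|z_i\|$ for all $i$ with high probability. In both cases $q^2\sum_kN_k^{-1}\to0$, and so
$$\mathbb E\sum_k\sum_{i\in\mathcal G_k}\frac{M_i^4\|z_i\|^4}{N_k^4}\le Cq^2\sum_kN_k^{-3}=o(N_{\min}^{-2}).$$
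Thus $\max_i\|\nabla_i\|/N_{g_i}=o_P(N_{\min}^{-1/2})=o_P(n\lambda_n)$, and Lemma 1 applies.

For the converse, the variables $E_i=e^{y_i-\theta_i^*}$ are standard exponential. We have $\iota_i=1$, $M_i\le C(1+E_i)$ and $I_n=\operatorname{diag}(N_k)$, so the assumptions hold. Also $\widehat\alpha_k^{or}-\alpha_k^*=\log\bar E_k$, where $\bar E_k$ is the mean over $\mathcal G_k$. The standard digamma and trigamma bounds give
$$\mathbb E\log\bar E_k\le-1/(2N_k),\qquad\operatorname{Var}(\log\bar E_k)\le2/N_k.$$
Here $\sigma_n^2=\sum_kN_k^{-1}$. Take the unit row vector $A_n=\sigma_n^{-1}(N_k^{-1/2})_k$. The left side of (2) is then $\sigma_n^{-1}\sum_k\log\bar E_k$, with variance at most 2 and mean at most $-\sigma_n/2$. A sequence with bounded variance that converges in law to $N(0,1)$ has means tending to zero. Hence $\sigma_n\to0$. ∎

## B. Additional technical details

### B.1. Proof of Lemma 1

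Near the fit, the penalty is constant on pairs from different clusters and equals $\lambda_n\|\gamma_i-\gamma_j\|$ on pairs within a cluster. The likelihood equations say that the gradient in $\beta$ vanishes and that $\sum_{i\in\mathcal H_k}\nabla_i=0$. By convexity, the negative log-likelihood increases by at least
$$\sum_i\nabla_i^\top(\gamma_i-\widehat\gamma_i)=\sum_k\frac1{|\mathcal H_k|}\sum_{i<j\in\mathcal H_k}(\nabla_i-\nabla_j)^\top(\gamma_i-\gamma_j).$$
Therefore, near the fit,
$$n\{Q_n(\beta,\gamma)-Q_n(\widehat\beta,\widehat\gamma)\}\ge\sum_k\sum_{i<j\in\mathcal H_k}\Big(n\lambda_n-\frac{\|\nabla_i-\nabla_j\|}{|\mathcal H_k|}\Big)\|\gamma_i-\gamma_j\|.$$
The right side is positive unless $\gamma$ is constant on every cluster. In that case, strictness follows from uniqueness of the MLE. ∎

### B.2. Proof of Lemma 2

The first identity holds because $\pi_l\mu=m_lf_l$ and $\int\psi_lf_l=0$.

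Write $\omega=\omega(\boldsymbol\theta)$. For $j\ne k$ we have $\pi_j\pi_k\mu\le\min(m_jf_j,m_kf_k)$. By the Cauchy–Schwarz inequality, for $s=0,1,2$,
$$\int|\psi_k|^s\pi_j\pi_k\mu\le C\{m_k\min(m_j,m_k)\,\omega\}^{1/2}.\tag{14}$$
Let $\Upsilon_{jk}=(m_jm_k)^{-1/2}\int\pi_j\pi_k\psi_k\mu$. By (14), the off-diagonal entries of $\Gamma-\mathbf I$ and $\Upsilon$ are $O(\sqrt\omega)$. So are the diagonal entries, because $\sum_j\pi_j=1$, $\int\pi_k\mu=m_k$ and $\int\pi_k\psi_k\mu=0$.

If $\lambda_{\min}(\Gamma)<1/2$, then $\omega\ge c$ and $\phi_k=0$, and both bounds are immediate. Otherwise,
$$\frac{\phi_k}{\sqrt{m_k}}=\frac{\pi_k\psi_k}{\sqrt{m_k}}-\sum_j(\Gamma^{-1}\Upsilon)_{jk}\frac{\pi_j}{\sqrt{m_j}},\qquad|(\Gamma^{-1}\Upsilon)_{jk}|\le C\sqrt\omega.\tag{15}$$
The $r$th moment bound follows from $m_lf_l\le\mu$ and $\int\pi_j^r(1+|\psi_j|)^r\mu\le C_rm_j$.

For the second moment bound, the sum in (15) contributes at most $C\omega$. If $l\ne k$, the remaining term contributes at most a constant times
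$$\frac{m_l}{m_k}\int\pi_k^2\psi_k^2f_l\le\frac1{m_k}\int\psi_k^2\pi_k\pi_l\mu.$$
If $l=k$, it contributes at most a constant times
$$\int(1-\pi_k)^2\psi_k^2f_k\le\frac1{m_k}\sum_{j\ne k}\int\psi_k^2\pi_j\pi_k\mu.$$
Both are $O(\sqrt\omega)$ by (14). ∎

### B.3. Proof of Lemma 3

In this proof, put
$$F(u)=\sum_ir_i(c_i^\top u),\quad s_i=\varepsilon_ic_i,\quad U=\sum_is_i,\quad t_i=c_i^\top U,$$
$$H_i=r_i''(0)c_ic_i^\top,\quad J_i=\mathbb EH_i=\mathbb Es_is_i^\top,\quad H=\sum_iH_i,\quad V=\sum_i\iota_ic_ic_i^\top.$$
Then $\sum_iJ_i=\mathbb EV=\mathbf I$. By independence, $\mathbb E\|H-\mathbf I\|_F^2$ and $\mathbb E\|V-\mathbf I\|_F^2$ are at most $\eta_n^2$. For any reals $b_i$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_ib_ic_i\Big\|^2\le\|V\|\sum_ib_i^2/\iota_i.\tag{16}$$

**Step (i): linearized fitted values.** For a fixed vector $b$, we have $\mathbb E\{b^\top(U-s_i)\}^4\le(3+\eta_n^2)\|b\|^4$. Since $U-s_i$ is independent of observation $i$,
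$$\mathbb E\sum_iM_i^4\{c_i^\top(U-s_i)\}^4\le(3+\eta_n^2)\eta_n^2.$$
Also $\sum_iM_i^4(c_i^\top s_i)^4\le(\sum_iM_i^4\|c_i\|^4)^2=O_P(\eta_n^4)$. Hence
$$\sum_iM_i^4t_i^4=O_P(\eta_n^2),\qquad\delta:=\max_iM_i(|t_i|+\|c_i\|)=o_P(1).\tag{17}$$

**Step (ii): the gradient at $U$.** On the event $\delta\le1$, Taylor's theorem gives
$$\nabla F(U)=(H-\mathbf I)U+\sum_ib_ic_i,\qquad b_i^2/\iota_i\le M_i^2t_i^4.$$
The last sum is $O_P(\eta_n)$ by (16) and (17). Next,
$$(H-\mathbf I)U=\sum_{i\ne j}(H_i-J_i)s_j+\sum_iH_is_i-\sum_iJ_is_i.$$
We bound the three sums separately.

- In the first, terms with different unordered index pairs are orthogonal. Its second moment is at most $2\sum_i\mathbb E\|H_i-J_i\|_F^2\le2\eta_n^2$.
- By (16), the second has squared norm at most $\|V\|\sum_iM_i^4\|c_i\|^4=O_P(\eta_n^2)$.
- The third has second moment $\sum_i\operatorname{tr}J_i^3\le\sum_i\|J_i\|_F^2\le\eta_n^2$.

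Thus $\|\nabla F(U)\|=O_P(\eta_n)$.

**Step (iii): curvature.** If $\|u-U\|\le1$ and $\delta\le1$, then
$$|r_i''(c_i^\top u)-r_i''(0)|\le\iota_iM_i|c_i^\top u|\le\delta\iota_i.$$
With high probability, $\nabla^2F(u)\succeq H-\delta V\succeq\mathbf I/2$ throughout this ball. By (C), $F$ has a unique minimizer within $O_P(\eta_n)$ of $U$. This minimizer is $I_n^{1/2}(\widehat\zeta^{or}-\zeta^*)$, and (17) gives the bound on the fitted values. ∎
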